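\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Continuous-Time Adam:\\ Exact Convergence Thresholds and the Sharp Worst-Case Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarti and Chopra modeled deterministic Adam by a bias-corrected system of differential equations with no stabilizing constant in the denominator. Their theorem states that the gradient tends to zero if the decay rate $b$ of the second moment is smaller than the decay rate $a$ of the first. We determine the exact range of parameters, and the rate, under the same assumptions: the objective function has a minimum and a bounded Hessian. In every dimension $d\ge2$, the gradient tends to zero for all such functions if and only if $b<2a$. The familiar condition $b\le4a$ is the exact one for $d=1$ and for coercive functions. For $b<2a$ and $d\geq3$, the worst-case time to reach gradient norm $\epsilon$ is $dL^2\Delta/(a(2a-b)\epsilon^3)$, up to absolute constants, as $\epsilon\to0$. Here $L$ bounds the Hessian and $\Delta$ bounds the initial optimality gap. At $b=2a$ this time becomes exponential in $\epsilon^{-3}$. The upper and lower bounds match in every $\ell_p$ norm.
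\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the problem
\begin{align}
\min_{x\in\R^d}f(x), \label{eqn:opt}
\end{align}
for a smooth {\em objective function} $f$ that attains its minimum but need not be convex or coercive. We ask for which parameters continuous-time Adam drives $\nabla f$ to zero, and how fast it does so.

Adam~\cite{kingma} keeps exponential moving averages $\mu$ of the gradient and $v$ of its coordinatewise square, with weights $\beta_1$ and $\beta_2$. After a bias correction, it moves the $i$-th coordinate in proportion to $-\mu_i/\sqrt{v_i}$. Implementations add a small {\em stabilizer} to this denominator. With a {\em step-size} $\delta$ and the scaling $\beta_1=1-\delta a$, $\beta_2=1-\delta b$, the algorithm is modeled by a differential equation with decay rates $a$ and $b$.

Chakrabarti and Chopra~\cite{cc21} studied such a model with exact gradients and no stabilizer. Their Theorem~2 states that $\nabla f(x(t))\to0$ if $b<a$, assuming only that $f$ has a minimum and a bounded Hessian. It gives no rate. The same range is stated for Adam in~\cite{cc22}. The proof in~\cite{cc21} has a gap: it uses that both $\mu_i^2/\sqrt{v_i}$ and its reciprocal are integrable on a half-line, which is impossible. It then deduces that the gradient is square-integrable in time. We will see that this deduction is false, although the statement of the theorem is true.

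Other continuous-time analyses reach the range $b\le4a$, using a stabilizer and compactness. Belotto da Silva and Gazeau~\cite{bg} prove convergence of bounded trajectories for $b<4a$. Barakat and Bianchi~\cite{bb} treat $b\le4a$ and obtain rates under a \L{}ojasiewicz inequality. They assume that $f$ is coercive and that the second moment of the gradient noise never vanishes, which excludes exact gradients. Wang and Ning~\cite{wn} make the same two assumptions for AdamW. The closest recent work is by Huffman and Cohen~\cite{hc}, who use the denominator $\sqrt{v_i+\varepsilon}$ with $\varepsilon>0$, omit the bias correction, and assume $|\nabla_if|\le K$. In finite dimension, their result gives convergence of bounded trajectories to the set of equilibria when $b\le4a(1+\varepsilon/K^2)$, and they construct periodic orbits in dimension $d\ge3$ when this condition fails. Formally setting $\varepsilon=0$ suggests the threshold $b/a=4$ for the model of~\cite{cc21}. We show that for $d\ge2$ the threshold is $b/a=2$.

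The condition $b<2a$ corresponds to $\beta_1^2<\beta_2$. It is known to bound Adam's speed, and Gould and Tanaka~\cite{gt} observed growing updates in experiments that violate it. In discrete time, convergence of the gradient under $\beta_1^2<\beta_2$ is proved in~\cite[Lemma~4.2]{djr} for coercive $f$ and a step-size that is small relative to the stabilizer. The limit cycles in~\cite{bw} and the divergent example in~\cite{toint} concern a fixed positive step-size. Our examples involve neither discretization nor noise.

\subsection{Summary of Our Contributions}
\label{sub:contri}

\begin{itemize}
\item We find the exact parameter range in Theorem~2 of~\cite{cc21}. It is $b<2a$ for $d\ge2$, and $b\le4a$ for $d=1$ or for coercive objective functions (Corollary~\ref{cor:main}).
\item For $b<2a$ we prove that $\norm{\nabla f(x(t))}^3$ is integrable (Theorem~\ref{thm:upper}). The exponent $3$ cannot be lowered when $d\ge3$ (Theorem~\ref{thm:rate}).
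\item For $d\ge3$ and large $T$, we determine the worst case of $\min_{t\le T}\norm{\nabla f(x(t))}$ up to absolute constants (Theorem~\ref{thm:rate}). It is
\[
\left(\frac{dL^2\Delta}{a(2a-b)T}\right)^{1/3}\ \text{ if } b<2a,
\qquad
\left(\frac{dL^2\Delta}{a\log T}\right)^{1/3}\ \text{ if } b=2a.
\]
For $b>2a$ it does not tend to zero (Theorem~\ref{thm:fail}).
\end{itemize}

These results differ from the earlier continuous-time analyses in the following ways.
\begin{enumerate}
\item The parameter range is necessary and sufficient, and it comes with a rate, unlike~\cite{cc21,cc22}.
\item Convergence for $b<2a$ needs neither a stabilizer nor a bounded trajectory, unlike~\cite{bg,bb,wn,hc}.
\item The rate needs no \L{}ojasiewicz inequality, unlike the convergence rates in~\cite{bb,hc}. It is matched by a lower bound in $T$, $d$, $L$, $\Delta$, $a$ and $b$.
\item Convergence can fail throughout $2a\le b\le4a$, although the usual energy decreases there. The obstruction in~\cite{hc} relies on an increase of this energy.
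\end{enumerate}

\section{Continuous-Time Adam}
\label{sec:adam}

This section recalls the model of~\cite{cc21} and proves the positive results. We use the two assumptions of that paper. The symbol $\norm{\cdot}$ denotes the Euclidean norm or its operator norm, and $\norm{\cdot}_p$ the $\ell_p$ norm.

\begin{assumption}\label{as1}
The function $f$ attains a finite minimum $f^*$.
\end{assumption}

\begin{assumption}\label{as2}
The function $f$ is twice differentiable, and $\norm{\nabla^2f(x)}\le L$ for some $L>0$ and all $x\in\R^d$.
\end{assumption}

\subsection{Description of Adam}
\label{sub:algo}

Let $a,b\in(0,1)$; these are the parameters $\lambda_1,\lambda_2$ of~\cite{cc21}. The bias correction is
\begin{align}
\alpha(t)=\frac{1-(1-a)^t}{\sqrt{1-(1-b)^t}},\qquad t\ge1. \label{eqn:alpha}
\end{align}
This function is smooth and positive, it tends to $1$, and $\dot\alpha$ is bounded and integrable. With $g(t)=\nabla f(x(t))$, the model is
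\begin{align}
\dot\mu_i=-a\mu_i+ag_i,\qquad
\dot v_i=-bv_i+bg_i^2,\qquad
\dot x_i=-\frac{1}{\alpha(t)}\frac{\mu_i}{\sqrt{v_i}}, \label{eqn:adam}
\end{align}
for $i\in\{1,\ldots,d\}$ and $t\ge1$. The initial conditions are $\mu(1)=0_d$ and arbitrary fixed values $v_i(1)>0$. After a translation, $x(1)=0_d$. Since $v_i(t)\ge v_i(1)e^{-b(t-1)}>0$, the vector field is locally Lipschitz along the solution, and the solution is unique.

For $L,\Delta>0$, let $\F$ be the class of functions that satisfy Assumptions~\ref{as1}--\ref{as2} and $f(x(1))-f^*\le\Delta$. We call $(a,b,d,L,\Delta,v(1))$ the {\em data}. The letter $C$ denotes a positive constant that depends only on the data and may change from line to line.

Define
\[
u_i=\frac{\mu_i}{\sqrt{v_i}},\qquad w_i=\frac{g_i}{\sqrt{v_i}},\qquad
K_i=\frac{\mu_i^2}{2a\sqrt{v_i}},\qquad
D_i=\frac{\mu_i^2}{\sqrt{v_i}}\left(1-\frac b{4a}+\frac b{4a}w_i^2\right).
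\]
For any continuous input $g$, the first two equations in~\eqref{eqn:adam} give
\begin{align}
\dot u_i&=-\left(a-\frac b2\right)u_i+aw_i-\frac b2u_iw_i^2,
\qquad \frac{d}{dt}\log v_i=b(w_i^2-1), \label{eqn:u}\\
u_ig_i&=\dot K_i+D_i. \label{eqn:balance}
\end{align}
We write $K=\sum_iK_i$, $D=\sum_iD_i$ and $Q=\sum_i\mu_i^2/\sqrt{v_i}=2aK$. Finally, let
\begin{align}
H(t)=\begin{cases}1/(2a-b),&b<2a,\\ t,&b=2a,\\ t^2,&b>2a,\end{cases}
\qquad\qquad \tau(T)=\int_1^T\frac{dt}{H(t)}. \label{eqn:H}
\end{align}
Thus $\tau(T)=(2a-b)(T-1)$ if $b<2a$, and $\tau(T)=\log T$ if $b=2a$. The third case is used only in Section~\ref{sec:worst}. In all cases $H$ is non-decreasing and $H\ge1/2$.

\subsection{Convergence of Adam}
\label{sub:conv}

We begin with two estimates. The first uses the energy of~\cite{bg,bb}, adapted to~\eqref{eqn:alpha}. An integrated form of~\eqref{eqn:balance} also appears in~\cite{cc21}.

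\begin{lemma}\label{lem:energy}
Let $b\le4a$ and $f\in\F$. The solution of~\eqref{eqn:adam} exists for all $t\ge1$, and
\[
f(x(t))\le f(x(1)),\qquad \norm{g}+\norm{\mu}+\norm{v}\le C,\qquad \int_1^\infty\frac{D}{\alpha}\,dt\le3\Delta.
\]
\end{lemma}

\begin{proof}
Let $E=f(x)-f^*+K/\alpha$. By~\eqref{eqn:balance},
\[
\dot E=-\frac1\alpha\left(D+\frac{\dot\alpha}{\alpha}K\right).
\]
Put $\bar a=-\log(1-a)$, $\bar b=-\log(1-b)$ and $\psi(s)=s/(e^s-1)$. Then
\[
\frac{\dot\alpha}{\alpha}=\frac1t\left(\psi(\bar at)-\frac12\psi(\bar bt)\right).
\]
On $(0,\infty)$ the function $\psi$ is decreasing, $0<\psi<1$, and $\psi(1)>1/2$. Hence $\dot\alpha\ge0$ if $b\ge a$ or $\bar at\le1$. In the remaining case, $1/t\le\min\{\bar a,1\}\le2a$, so $\dot\alpha/\alpha\ge-a$, while $b<a$ gives $D\ge\frac32aK$. In every case,
\[
\dot E\le-\frac{D}{3\alpha}\le0 .
\]
Since $E\ge0$ and $E(1)=f(x(1))-f^*\le\Delta$, the first and third bounds follow on the interval of existence. Assumption~\ref{as2} gives $\norm g^2\le2L(f(x)-f^*)\le2L\Delta$, so $\mu$ and $v$ are bounded by~\eqref{eqn:adam}. Together with the lower bound on $v_i$, this bounds $\dot x$ on finite intervals. The solution is therefore global.
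\end{proof}

The second estimate concerns the speed. Its pointwise part is the usual Cauchy--Schwarz bound; see~\cite[Theorem~1]{gt}. Its integrated part uses a continuous form of the logarithmic summation in~\cite{defossez}.

\begin{lemma}\label{lem:speed}
Let $b\le2a$ and $f\in\F$. For each $i$ and all $t,T\ge1$,
\[
u_i(t)^2\le\frac{a^2}{b}H(t),\qquad \int_1^T\frac{u_i^2}{H^2}\,dt\le8a\tau(T)+C.
\]
\end{lemma}

\begin{proof}
Since $\mu_i(t)=a\int_1^te^{-a(t-s)}g_i(s)\,ds$, we have
\[
\mu_i(t)^2\le a^2\int_1^te^{-(2a-b)(t-s)}ds\int_1^te^{-b(t-s)}g_i(s)^2ds\le\frac{a^2}bH(t)v_i(t).
\]
This proves the first bound, and also the second if $b\ge a$. If $b<a$, then~\eqref{eqn:u} gives
\[
\frac12\frac d{dt}u_i^2\le-\frac a2u_i^2+au_iw_i\le-\frac a4u_i^2+aw_i^2 .
\]
As $u_i(1)=0$, it follows that
\[
\int_1^Tu_i^2\,dt\le4\int_1^Tw_i^2\,dt=4(T-1)+\frac4b\log\frac{v_i(T)}{v_i(1)}\le4(T-1)+C.
\]
It remains to use $1/H=2a-b\le2a$.
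\end{proof}

The next theorem is our main positive result.

\begin{theorem}\label{thm:upper}
Consider the system~\eqref{eqn:adam} with $b\le2a$ and $f\in\F$. Then
\begin{align}
\int_1^\infty\frac{\norm{\nabla f(x(t))}^3}{H(t)}\,dt\le C. \label{eqn:cubic}
\end{align}
In particular, $\lim_{t\to\infty}\nabla f(x(t))=0_d$ if $b<2a$, and $\liminf_{t\to\infty}\norm{\nabla f(x(t))}=0$ if $b=2a$. Moreover, for all $T\ge1$,
\begin{align}
\int_1^T\frac{\norm{\nabla f(x(t))}_{3/2}^{3/2}}{H(t)}\,dt
\le14\left(\frac{dL^2\Delta\,\tau(T)}{a}\right)^{1/2}+C\left(1+\tau(T)^{1/6}\right). \label{eqn:sharp}
\end{align}
\end{theorem}

\begin{proof}
Since $b\le2a$, we have $D\ge Q/2$. The two lemmas give
\begin{align}
\int_1^\infty\frac Q\alpha\,dt\le6\Delta,\qquad \int_1^\infty Q\,dt\le C,\qquad
\norm{\dot g}\le\frac{L\norm u}{\alpha}\le C\sqrt H. \label{eqn:basic}
\end{align}
As $1/H$ is non-increasing and at most $2$, integration by parts shows that every locally Lipschitz function $W$ satisfies
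\begin{align}
\left|\int_1^T\frac{\dot W}{H}\,dt\right|\le4\sup_t|W(t)|. \label{eqn:parts}
\end{align}

{\em Proof of~\eqref{eqn:cubic}.} We use a weighted version of the momentum--gradient cross term that is standard for damped second-order systems. Let
\[
P=\norm g\,\mu^Tg,\qquad S=\Big(\sum_iv_i\Big)^{1/2},\qquad M=\norm g+\frac2a\norm{\dot g}.
\]
The function $P$ is locally Lipschitz, and~\eqref{eqn:adam} gives $\dot P/a\ge\norm g^3-M\norm\mu\norm g$ almost everywhere. Since $\norm\mu^2\le SQ$,
\begin{align}
\norm g^3\le\frac{\dot P}a+\frac12M^2Q+\frac12S\norm g^2. \label{eqn:cross}
\end{align}
The inequality $S^3+2\norm g^3\ge3S\norm g^2$ implies
\[
\frac d{dt}S^3=\frac{3b}2\left(S\norm g^2-S^3\right)\le3b\left(\norm g^3-S\norm g^2\right).
\]
Using this to eliminate $S\norm g^2$ from~\eqref{eqn:cross}, we obtain
\begin{align}
\norm g^3\le M^2Q+\frac d{dt}\left(\frac{2P}a-\frac{S^3}{3b}\right). \label{eqn:key}
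\end{align}
The expression in parentheses is bounded by Lemma~\ref{lem:energy}, and $M^2\le CH$ by~\eqref{eqn:basic}. Dividing~\eqref{eqn:key} by $H$ and integrating, with~\eqref{eqn:basic} and~\eqref{eqn:parts}, proves~\eqref{eqn:cubic}.

If $b<2a$, then $g$ and $\dot g$ are bounded. So $\norm g^3$ is uniformly continuous and integrable, and it tends to zero by Barbalat's lemma~\cite{barbalat}. If $b=2a$, the claim on the lower limit follows from $\int_1^\infty dt/t=\infty$.

{\em Proof of~\eqref{eqn:sharp}.} By~\eqref{eqn:adam},
\[
ag_i^2=\frac d{dt}(\mu_ig_i)+a\mu_ig_i-\mu_i\dot g_i .
\]
Insert this into the variation-of-constants formula for $v_i$ and integrate by parts. The result is
\[
v_i(t)=e^{-b(t-1)}v_i(1)+\frac ba\mu_i(t)g_i(t)+\frac ba\int_1^te^{-b(t-s)}\mu_i\big((a-b)g_i-\dot g_i\big)\,ds.
\]
Let $\omega_i=|\mu_i|v_i^{-1/4}$, so that $\sum_i\omega_i^2=Q$. For $s\le t$ we have $v_i(s)\le e^{b(t-s)}v_i(t)$. Dividing by $v_i(t)^{1/4}$ therefore gives
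\[
v_i(t)^{3/4}\le e^{-\frac{3b}4(t-1)}v_i(1)^{3/4}+\frac ba\omega_i(t)|g_i(t)|
+\frac ba\int_1^te^{-\frac{3b}4(t-s)}\omega_i\big(|g_i|+|\dot g_i|\big)\,ds.
\]
Now divide by $H(t)$, use $H(t)\ge H(s)$ in the integral, integrate over $t\in[1,T]$, and sum over $i$. This yields
\begin{align}
\int_1^T\frac{\sum_iv_i^{3/4}}H\,dt\le C+C\int_1^T\frac{\sqrt Q\norm g}H\,dt+\frac4{3a}\int_1^T\frac{\sqrt Q\norm{\dot g}}H\,dt. \label{eqn:v34}
\end{align}
By H\"older's inequality and~\eqref{eqn:cubic}, $\int_1^T\norm g^2/H\,dt\le C\tau(T)^{1/3}$. By~\eqref{eqn:basic} and the Cauchy--Schwarz inequality, the middle term of~\eqref{eqn:v34} is then at most $C\tau(T)^{1/6}$.

For the last term, choose $t_*$, depending only on $a$ and $b$, such that $\alpha\ge1/2$ on $[t_*,\infty)$. The interval $[1,t_*]$ contributes at most $C$. By~\eqref{eqn:basic} and Lemma~\ref{lem:speed}, the rest contributes at most
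\[
\frac{4L}{3a}\left(\int_1^\infty\frac Q\alpha\,dt\right)^{1/2}\left(2\int_1^T\frac{\norm u^2}{H^2}\,dt\right)^{1/2}
\le\frac{4L}{3a}\big(96\,\Delta\, d\,a\,\tau(T)\big)^{1/2}+C.
\]
Note that $\frac43\sqrt{96}<14$. Finally, concavity of $s\mapsto s^{3/4}$ gives
\[
|g_i|^{3/2}\le v_i^{3/4}+\frac34v_i^{-1/4}(g_i^2-v_i)=v_i^{3/4}+\frac1b\frac d{dt}v_i^{3/4}.
\]
Together with~\eqref{eqn:parts} and~\eqref{eqn:v34}, this proves~\eqref{eqn:sharp}.
\end{proof}

Theorem~\ref{thm:upper} contains the statement of~\cite[Theorem~2]{cc21} and doubles its range of $b$. For $b\ge2a$ the speed $\norm u$ can be unbounded. The following theorem identifies two situations in which convergence still holds up to $b=4a$.

\begin{theorem}\label{thm:four}
Consider the system~\eqref{eqn:adam} with $b\le4a$, under Assumptions~\ref{as1}--\ref{as2}. Suppose that $d=1$ or that $x(t)$ is bounded. The latter holds whenever $f$ is coercive. Then $\lim_{t\to\infty}\nabla f(x(t))=0_d$.
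\end{theorem}

\begin{proof}
For coercive $f$, the trajectory is bounded because $f(x(t))\le f(x(1))$.

We have $D_i\ge\frac b{4a}(u_ig_i)^2/\sqrt{v_i}$, and $v_i$ is bounded. By Lemma~\ref{lem:energy}, the functions $u_ig_i$ and $\mu_ig_i$ are therefore square-integrable. Since $\frac d{dt}\mu_i^2=-2a\mu_i^2+2a\mu_ig_i$, it follows that $\mu_i\to0$. Integrating the first equation of~\eqref{eqn:adam}, we get
\begin{align}
\lim_{t\to\infty}\int_t^{t+\eta}g(s)\,ds=0_d\qquad\text{for every }\eta>0. \label{eqn:mean}
\end{align}

Suppose that $x(t)$ is bounded. When $u_i\ge1$, maximizing the right side of the first equation in~\eqref{eqn:u} over $w_i$ gives $\dot u_i\le(\frac b2+\frac{a^2}{2b})u_i$. If $u_i(t)>1$, let $t'<t$ be the last time at which $u_i=1$. Then
\[
u_i(t)-1\le C\int_{t'}^tu_i\,ds\le C\,|x_i(t)-x_i(t')|.
\]
The case $u_i(t)<-1$ is symmetric. Hence $u$ is bounded, and $g$ is Lipschitz in time with some constant $\Lambda$. By~\eqref{eqn:mean}, $\limsup_{t\to\infty}\norm{g(t)}\le\Lambda\eta$ for every $\eta>0$. Thus $g\to0_d$.

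Suppose instead that $d=1$, and that $|g(t)|\ge2\epsilon>0$ at arbitrarily large times $t$. For such $t$, the derivative $f'$ has constant sign and modulus at least $\epsilon$ on $I_t=[x(t)-\epsilon/L,\,x(t)+\epsilon/L]$. Reaching an endpoint of $I_t$ changes $f$ by at least $\epsilon^2/L$. But $\frac d{ds}f(x(s))=-ug/\alpha$ is square-integrable, so the oscillation of $f(x(s))$ on $[t,t+1]$ tends to zero. For large such $t$, the trajectory therefore stays in $I_t$ during $[t,t+1]$. Then $|\int_t^{t+1}g\,ds|\ge\epsilon$, which contradicts~\eqref{eqn:mean}.
\end{proof}

\section{Worst-Case Objective Functions}
\label{sec:worst}

This section shows that the results of Section~\ref{sec:adam} are sharp. We prescribe an input $g(t)$, compute the response $(\mu,v,x)$ of~\eqref{eqn:adam}, and then build $f$ with $\nabla f(x(t))=g(t)$. By uniqueness, the response is Adam's trajectory on $f$. Fitting a function to a prescribed trajectory is a familiar method; for Adam, compare~\cite{toint,hc}.

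\subsection{Description of the Construction}
\label{sub:constr}

The construction has two groups of coordinates. The {\em driving} coordinates receive an exponentially small gradient. Adam normalizes it, so they travel forever while $f$ hardly changes. Their motion makes the gradient of the {\em oscillating} coordinates change sign rapidly. At driving speed $U$, a bounded Hessian permits an oscillation of amplitude $A$ and frequency of order $U/A$. The resulting momentum has order $A^2/U$, and the dissipation $D$ has order $A^3/U^2$. This accounts for both the cube and the weight in~\eqref{eqn:cubic}. We now make it precise.

Fix a non-decreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int|\chi''|\le4$. Let $\lambda=\min\{a,b\}/8$. A {\em profile} is a $C^\infty$ function $h:[1,\infty)\to(0,1]$ such that
\[
h=1\ \text{on }[1,2],\qquad|\dot h|\le\lambda h,\qquad|\ddot h|\le h.
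\]
If $\varrho:\R\to[0,\infty)$ is $1$-Lipschitz and vanishes on $(-\infty,2]$, then
\begin{align}
h=\exp(-\lambda\,\varrho*\chi')\quad\text{is a profile, and}\quad\tfrac12\le he^{\lambda\varrho}\le2. \label{eqn:profile}
\end{align}
Indeed, $\varrho*\chi'$ differs from $\varrho$ by at most $1$, and its first two derivatives are bounded by $1$ and $4$.

\begin{proposition}\label{prop:real}
There are an absolute constant $C_0$ and a number $A_0>0$, depending only on the data, with the following property. Let $d=k+n$ with $k,n\ge1$. Let $h$ be a profile, and let $A\in(0,A_0]$ satisfy
\begin{align}
C_0\,\frac{(a+b)\sqrt k\,A^3}{nL^2}\int_1^\infty\frac{h(t)^3}{H(t)}\,dt\le\Delta. \label{eqn:budget}
\end{align}
Then there are a bounded $C^\infty$ function $f\in\F$ and a smooth function $\theta$, with $\dot\theta\ge2\pi$ for large $t$, such that the solution of~\eqref{eqn:adam} is global and
\begin{align}
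\nabla_jf(x(t))=\frac{Ah(t)}{\sqrt k}\cos\left(\theta(t)+\frac{j\pi}2\right),\qquad j=1,\ldots,k,\quad t\ge1. \label{eqn:target}
\end{align}
\end{proposition}

\begin{proof}
Write $x=(y,z)\in\R^k\times\R^n$. The constants $C$ do not depend on $A$ or $h$. The phrase ``for small $A$'' means that $A$ is below a threshold that depends only on the data.

\medskip\noindent{\em Step 1: the driving coordinates.}
Let $\rho=b^2/(4a)$ and $\gamma_0(s)=e^{-\rho s\chi(s)}$. For a small $\kappa>0$, define $t_\kappa$ by $e^{-b(t_\kappa-1)}=\kappa^2$, and put $\gamma(t)=\gamma_0(t-t_\kappa)$. Prescribe
\[
g_i(t)=-\kappa\sqrt{v_i(1)}\,\gamma(t),\qquad i>k .
\]
Then $\mu_i=-\kappa\sqrt{v_i(1)}\,m$ and $v_i=\kappa^2v_i(1)\nu$, where
\[
\dot m=a(\gamma-m),\quad m(1)=0,\qquad\dot\nu=b(\gamma^2-\nu),\quad\nu(1)=\kappa^{-2}.
\]
All coordinates of $z$ thus equal one function $\zeta$, with $\dot\zeta=U/\alpha$ and $U=m/\sqrt\nu$. We have $U>0$ for $t>1$. Solving the two linear equations gives the following behavior as $s=t-t_\kappa\to\infty$.
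\begin{itemize}
\item If $b<2a$, then $\rho<b/2<a$, so $m\sim\frac a{a-\rho}e^{-\rho s}$ and $\nu\sim\frac b{b-2\rho}e^{-2\rho s}$. Hence
\[
U^2\to\frac{8a^3}{(2a-b)(2a+b)^2}>\frac{aH}2 .
\]
\item If $b=2a$, then $\rho=a$, so $m\sim ase^{-as}$ and $\nu\sim bse^{-2as}$. Hence $U^2\sim aH/2$.
\item If $b>2a$, then $\rho>b/2>a$, so $me^{as}$ and $\nu e^{bs}$ have positive finite limits. Hence so does $Ue^{-(b/2-a)s}$.
\end{itemize}
In each case $\gamma U$ is integrable, and $1/U$, $\gamma/m$ and $\gamma^2/\nu$ are bounded for large $t$. In particular, $\zeta$ increases from $0$ to $\infty$.

Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and $\varphi'(\zeta(t))=-\gamma(t)$. Near the origin $\varphi(s)=-s$, so setting $\varphi(s)=-s\chi(s+2)$ for $s<0$ gives a $C^\infty$ function on $\R$. The function
\[
f_1(z)=\kappa\sum_{j=1}^n\sqrt{v_{k+j}(1)}\,\varphi(z_j)
\]
has the prescribed gradient along $z(t)$.

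We now choose $\kappa$. On $[1,t_\kappa]$ we have $\gamma=1$ and $U\le1$. For small $\kappa$, we also have $m(t_\kappa)\in[\frac12,1]$ and $\nu(t_\kappa)\in[1,2]$. By linearity and positivity, $U(t_\kappa+s)$ is within a factor $3$ of the function of $s\ge0$ obtained from the values $m(t_\kappa)=\nu(t_\kappa)=1$. That function does not depend on $\kappa$ and has the behavior listed above. Since $\varphi''(\zeta)=-\alpha\dot\gamma/U$ and $\varphi(\zeta(t))=-\int_1^t\gamma U/\alpha$, we obtain $\sup|\varphi''|=O(1)$ and $\sup|\varphi|=O(\log(1/\kappa))$ as $\kappa\to0$. Fix $\kappa$, depending only on the data, such that
\begin{align}
|f_1|\le\Delta/16,\qquad\norm{\nabla^2f_1}\le L/4. \label{eqn:f1}
\end{align}

Let $\xi(t)=\sqrt n\,\zeta(t)$. Fix $t_0\ge4/a$, depending only on the data, such that
\begin{align}
\dot\xi^2\ge naH/4\quad\text{and}\quad\alpha\ge1/2\qquad\text{for }t\ge t_0. \label{eqn:fast}
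\end{align}
Also $\ddot\xi/\dot\xi=a(\gamma/m-1)-\frac b2(\gamma^2/\nu-1)-\dot\alpha/\alpha$. Therefore
\begin{align}
1/\dot\xi\ \text{ and }\ |\ddot\xi|/\dot\xi\quad\text{are bounded on }[1+\eta,\infty)\text{ for every }\eta>0. \label{eqn:reg}
\end{align}

\medskip\noindent{\em Step 2: the oscillating coordinates.}
Let $\ell=L/(4C_1)$, where $C_1$ is the absolute constant found in Step~4. Define
\[
\sigma=\frac{Ah}{\sqrt k},\qquad r=\frac{Ah}\ell,\qquad\Omega=\frac{\sqrt{naH}}{2r},\qquad
\theta(t)=\int_1^t\chi(s-t_0)\Omega(s)\,ds.
\]
For $j\le k$ prescribe $g_j=q_j:=\sigma\cos(\theta+j\pi/2)$. Put $t_1=t_0+1$. We have
\[
1/\Omega\le CA,\qquad|\dot\Omega|\le2\Omega,\qquad\dot\theta=\Omega\ \text{ on }[t_1,\infty).
\]
In particular, $\dot\theta\ge2\pi$ on $[t_1,\infty)$ for small $A$. We claim that for small $A$, all $j\le k$ and all $t\ge1$,
\begin{align}
|\mu_j|\le\frac{4a\sigma}\Omega+CAe^{-at},\qquad\sqrt{v_j}\ge\frac\sigma3. \label{eqn:moments}
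\end{align}

The first bound holds on $[1,t_1]$ because $|\mu_j|\le A$. For $t\ge t_1$, let $J=\sigma/\Omega$ and $\bar\mu_j=aJ\sin(\theta+j\pi/2)$. As $J$ is proportional to $h^2/\sqrt H$, we have $|\dot J|/J\le2\lambda+1/t\le a/2$. Thus
\[
\left|\left(\frac d{dt}+a\right)(\mu_j-\bar\mu_j)\right|\le a|\dot J+aJ|\le\frac32a^2J,
\]
and $J(s)\le e^{a(t-s)/2}J(t)$ for $t_1\le s\le t$. Variation of constants gives $|\mu_j-\bar\mu_j|\le3aJ+CAe^{-at}$, which proves the first bound.

The second bound holds on $[1,t_1+1/b]$ for small $A$, because $v_j\ge v_j(1)e^{-b(t-1)}$. For later $t$, the bound $|\dot\sigma|\le b\sigma/8$ gives
\[
v_j(t)\ge e^{-5/4}\sigma(t)^2\,b\int_{t-1/b}^t\cos^2\left(\theta+\frac{j\pi}2\right)ds
\ge e^{-5/4}\sigma(t)^2\left(\frac12-CA\right).
\]
In the last step we integrated $\cos(2\theta+j\pi)$ by parts, using $1/\Omega\le CA$ and $|\dot\Omega|\le2\Omega$. Since $e^{-5/4}/2>1/9$, this proves~\eqref{eqn:moments}.

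By~\eqref{eqn:moments}, together with $\sqrt{v_j}\ge e^{-bt/2}/C$ and $h\ge e^{-at/8}$,
\[
|w_j|\le3,\qquad|u_j|\le CA+C\min\{Ae^{bt/2},\,e^{-7at/8}\}.
\]
Using also~\eqref{eqn:u}, we conclude that, uniformly over all profiles,
\begin{align}
\sup_t|u_j|\to0\ \text{ and }\ \sup_t\norm{\dot y}\to0\quad\text{as }A\to0,\qquad\sup_t\norm{\ddot y}\le C. \label{eqn:slow}
\end{align}

\medskip\noindent{\em Step 3: the change in function value.}
Let $F(t)=\int_1^tq^T\dot y\,ds$. By~\eqref{eqn:balance},
\[
F(t)=-\sum_{j\le k}\int_1^t\frac{\dot K_j+D_j}\alpha\,ds .
\]
We have $K_j=|\mu_ju_j|/(2a)\le CA$. Since $\dot\alpha$ is integrable, integration by parts bounds the contribution of the terms $\dot K_j$ by $CA$. From $|w_j|\le3$ and~\eqref{eqn:moments},
\[
|D_j|\le\frac{2(a+b)}a\,\frac{\mu_j^2}{\sqrt{v_j}}\le\frac{2(a+b)}a\left(\frac{96a^2\sigma}{\Omega^2}+CAe^{-at}\right),
\qquad\frac{k\sigma}{\Omega^2}=\frac{4\sqrt k\,A^3h^3}{na\ell^2H}.
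\]
The interval $[1,t_0]$ contributes at most $CA$, and $1/\alpha\le2$ afterwards. Hence
\[
\sup_t|F(t)|\le CA+1536\,\frac{(a+b)\sqrt k\,A^3}{n\ell^2}\int_1^\infty\frac{h^3}H\,dt.
\]
Choose the absolute constant $C_0$ so that~\eqref{eqn:budget} bounds the last term by $\Delta/64$. Then $|F|\le\Delta/32$ for small $A$.

\medskip\noindent{\em Step 4: interpolation.}
Since $\dot\xi(1)=0$, the curve $y$ need not be a smooth function of $\xi$ at the initial point, so we first cut it off there. On $[1,2]$, the functions $q$ and $r=A/\ell$ are constant, and $\norm{y(t)}\le CA(t-1)$. Fix $\eta\in(0,\frac12)$, depending only on the data, such that $\norm y\le r/2$ on $[1,1+2\eta]$. Define
\[
Y(t)=\chi\left(\frac{t-1-\eta}\eta\right)y(t),\qquad G(t)=\int_1^tq^T\dot Y\,ds.
\]
Then $\norm{y-Y}\le r/2$ at all times, $Y=y$ for $t\ge1+2\eta$, and $G=F-q^T(y-Y)$.

The functions $r,\theta,q,Y,G$ are constant on $[1,1+\eta]$. We may therefore regard them as $C^\infty$ functions of $\xi\in\R$, constant for $\xi\le0$. Primes now denote derivatives in $\xi$. For any of these functions $Z$,
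\[
Z'=\dot Z/\dot\xi,\qquad Z''=\ddot Z/\dot\xi^2-\dot Z\ddot\xi/\dot\xi^3 .
\]
By~\eqref{eqn:reg} and~\eqref{eqn:slow}, we have $|r'|+|r''|\le Cr$ and $\norm{Y''}\le C$, and $\sup\norm{Y'}\to0$ as $A\to0$. The function $\theta$ vanishes up to time $t_0$. Afterwards $\Omega\le\dot\xi/r$ by~\eqref{eqn:fast}, and $|\ddot\theta|\le C\Omega$. So $|\theta'|\le1/r$ and $|\theta''|\le C/r$. As $r\le A/\ell$, it follows that for small $A$,
\begin{align}
|r'|,\quad r|r''|,\quad\norm{Y'},\quad r\norm{Y''},\quad r|\theta'|,\quad r^2|\theta''|\quad\text{are all at most }1. \label{eqn:norm}
\end{align}

For $X\in\R^k$ let $\Psi(X)=\chi(2-\norm X)X$. This map is the identity for $\norm X\le1$ and vanishes for $\norm X\ge2$. Its first two derivatives have operator norms bounded independently of $k$. Treating $(y,\xi)\in\R^k\times\R$ as free variables, define
\begin{align}
\Phi(y,\xi)=G(\xi)+r(\xi)\,q(\xi)^T\Psi\left(\frac{y-Y(\xi)}{r(\xi)}\right). \label{eqn:Phi}
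\end{align}
Near each point $(y(t),\xi(t))$ this equals $G+q^T(y-Y)$. Since $G'=q^TY'$, at that point
\begin{align}
\nabla_y\Phi=q,\qquad\partial_\xi\Phi=(q')^T(y-Y)=0. \label{eqn:gradPhi}
\end{align}
The last equality holds because $q'=0$ for $t\le2$ and $y=Y$ for $t\ge2$.

We next bound the Hessian. We have $q=\ell r\,\Theta(\theta)$, where the vector $\Theta$ and all its derivatives have norm at most $1$. By~\eqref{eqn:norm}, $\norm q\le\ell r$ and $\norm{q'}\le2\ell$, so $|G''|\le3\ell$. Likewise, for $j=0,1,2$, the $j$-th derivative of $rq$ is bounded by an absolute constant times $\ell r^{2-j}$. The variable $X=(y-Y)/r$ satisfies
\[
\partial_yX=\frac Ir,\quad\partial_\xi X=-\frac{Y'+r'X}r,\quad
\partial_\xi\partial_yX=-\frac{r'I}{r^2},\quad
\partial_\xi^2X=-\frac{Y''+r''X+2r'\partial_\xi X}r.
\]
Only $\norm X\le2$ matters. So the derivatives of order $j\le2$ of $\Psi(X)$ in $(y,\xi)$ are bounded by an absolute constant times $r^{-j}$. The product rule gives
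\[
\norm{\nabla^2\Phi}\le C_1\ell=L/4,
\]
where $C_1$ depends only on the fixed function $\chi$. Moreover, $|\Phi|\le\sup|F|+3A^2/\ell\le\Delta/16$ for small $A$.

\medskip\noindent{\em Step 5: the objective function.}
Let
\[
f_0(y,z)=f_1(z)+\Phi\left(y,\frac{z_1+\cdots+z_n}{\sqrt n}\right).
\]
By~\eqref{eqn:f1} and Step~4, $|f_0|\le\Delta/8$ and $\norm{\nabla^2f_0}\le L/2$. By~\eqref{eqn:gradPhi}, $\nabla f_0(x(t))=g(t)$ for all $t\geq1$. To ensure that a minimum is attained, set
\[
f(x)=\Delta+f_0(x)-\frac\Delta2\,\chi\left(2-\frac{\norm{x-x^\circ}}R\right).
\]
Choose $R$ so large that the Hessian of the last term has norm at most $L/2$. Then choose $x^\circ$ so that the closed ball of radius $2R$ about it lies in $\{z_1+\cdots+z_n<0\}$, a set that the trajectory never enters. We have $f(x^\circ)\le5\Delta/8$, whereas $f\ge7\Delta/8$ outside the ball. So $f$ attains its minimum. Also $3\Delta/8\le f\le9\Delta/8$ everywhere. Thus $f\in\F$, and~\eqref{eqn:target} holds.
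\end{proof}

If $k$ is even, then at each time at least $k/2$ of the cosines in~\eqref{eqn:target} have modulus at least $1/\sqrt2$. For every $p\in[1,\infty]$, this gives
\begin{align}
\norm{\nabla f(x(t))}_p\ge\frac13k^{1/p-1/2}Ah(t),\qquad t\ge1. \label{eqn:lp}
\end{align}
For $d\ge3$ and $b\le2a$, Proposition~\ref{prop:real} is therefore a converse to~\eqref{eqn:cubic}. A positive multiple of a profile $h$ stays below the gradient norm for some $f\in\F$ if and only if $\int_1^\infty h^3/H\,dt<\infty$.

\subsection{Worst-Case Rate of Adam}
\label{sub:rate}

For $p\in[1,\infty]$, define the worst-case gradient norm at horizon $T$ by
\[
R_p(T)=\sup_{f\in\F}\ \min_{1\le t\le T}\norm{\nabla f(x(t))}_p.
\]

\begin{theorem}\label{thm:rate}
Consider the system~\eqref{eqn:adam} with $d\ge3$ and $b\le2a$. There are an absolute constant $c_0>0$ and a time $T_0$, depending only on the data, such that for all $T\ge T_0$ and $p\in[1,\infty]$,
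\begin{align}
c_0\,B_p(T)\le R_p(T)\le6\,B_p(T),\qquad
B_p(T):=d^{\max\{1/p-2/3,\,0\}}\left(\frac{dL^2\Delta}{a\,\tau(T)}\right)^{1/3}. \label{eqn:rate}
\end{align}
The upper bound also holds for $d=1,2$. Moreover, if $d\ge3$ and $b<2a$, there are a single $f\in\F$ and a number $c>0$ such that
\begin{align}
\norm{\nabla f(x(t))}\ge\frac c{t^{1/3}\log(1+t)}\qquad\text{for all }t\ge1. \label{eqn:single}
\end{align}
\end{theorem}

\begin{proof}
The left side of~\eqref{eqn:sharp} is at least $\tau(T)\min_{t\le T}\norm{g(t)}_{3/2}^{3/2}$. Since $\tau(T)\to\infty$ and $14<6^{3/2}$, this gives the upper bound for $p=3/2$. The other values of $p$ follow from $\norm g_p\le d^{\max\{1/p-2/3,0\}}\norm g_{3/2}$.

For the lower bound, let $T\ge2$ and take $\varrho(t)=\max\{t-T,0\}$ in~\eqref{eqn:profile}. Then $h=1$ on $[1,T]$, and $\int_1^\infty h^3/H\,dt\le\tau(T)+C\le2\tau(T)$ for large $T$. Take $k=2$ if $p\ge3/2$, and $k=2\lfloor d/3\rfloor\ge2d/5$ if $p<3/2$. In both cases $n=d-k\ge d/3$. Set
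\[
A^3=\frac{nL^2\Delta}{6C_0\,a\sqrt k\,\tau(T)}.
\]
As $a+b\le3a$, condition~\eqref{eqn:budget} holds, and $A\le A_0$ for large $T$. Proposition~\ref{prop:real} and~\eqref{eqn:lp} give
\[
R_p(T)\ge\frac13k^{1/p-2/3}\left(\frac{nL^2\Delta}{6C_0\,a\,\tau(T)}\right)^{1/3}\ge c_0B_p(T).
\]

For~\eqref{eqn:single}, let $\phi(t)=\lambda^{-1}\log(t^{1/3}\log t)$, and choose $t_2\ge2$ with $0\le\dot\phi\le1$ on $[t_2,\infty)$. Use~\eqref{eqn:profile} with $\varrho(t)=\phi(\max\{t,t_2\})-\phi(t_2)$. Then $h$ is comparable to $t^{-1/3}/\log(1+t)$, so $h^3$ is integrable. Apply Proposition~\ref{prop:real} and~\eqref{eqn:lp} with $k=2$ and a sufficiently small $A$.
\end{proof}

By~\eqref{eqn:single}, no power of $\norm{\nabla f(x(t))}$ below the third need be integrable. This refutes the square-integrability asserted in the proof of~\cite[Theorem~2]{cc21}. It also separates Adam from the other method of that paper. For G-AdaGrad, the identity in~\cite[Theorem~1]{cc21} bounds $\int\norm{\nabla f(x(t))}^2dt$ uniformly over $\F$, and so gives the rate $O(T^{-1/2})$. For $d\ge3$ and fixed parameters, continuous-time Adam is thus polynomially slower than continuous-time AdaGrad in the worst case.

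For fixed $T$ and $f$, the variables $v_i$ stay away from zero on $[1,T]$. By continuous dependence, the lower bound in~\eqref{eqn:rate} persists, with a smaller $c_0$, if a sufficiently small stabilizer is added or if~\eqref{eqn:adam} is replaced by its Euler scheme with a sufficiently small step. How small these must be depends on $T$. The theorem says nothing about parameters that are tuned to the horizon.

\subsection{Non-Convergence of Adam}
\label{sub:fail}

It remains to show that the parameter ranges in Theorems~\ref{thm:upper} and~\ref{thm:four} cannot be enlarged. Part~(i) below follows from Proposition~\ref{prop:real}. Part~(ii) uses the mechanism of Huffman and Cohen~\cite[Proposition~2.11]{hc}: a rapidly oscillating gradient raises $v$ while creating little momentum, and a weak gradient then creates momentum. We give a version in dimension one, with bias correction and zero initial momentum, in which $f(x(t))$ tends to infinity.

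\begin{theorem}\label{thm:fail}
Consider the system~\eqref{eqn:adam}.
\begin{enumerate}
\item[(i)] If $d\ge2$ and $b\ge2a$, there is a bounded $C^\infty$ function $f\in\F$ such that $\nabla f(x(t))$ does not tend to zero. If $d\ge3$ and $b>2a$, it can be chosen with $\inf_{t\ge1}\norm{\nabla f(x(t))}>0$.
\item[(ii)] If $d\ge1$ and $b>4a$, there is a coercive $C^\infty$ function $f$ with bounded Hessian such that $f(x(t))\to+\infty$ and $\nabla f(x(t))$ does not tend to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $b>2a$, take $h\equiv1$. If $b=2a$, use~\eqref{eqn:profile}, with $\varrho(t)$ the distance from $t$ to $(-\infty,2]\cup\{2^j:j\ge2\}$. In the latter case, the integral of $h^3/t$ over $[2^j,2^{j+1}]$ is at most $C2^{-j}$. In both cases $\int_1^\infty h^3/H\,dt<\infty$, so~\eqref{eqn:budget} holds if $A$ is small enough. In both cases $h\ge1/4$ on each interval $[2^j,2^j+1]$.

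Apply Proposition~\ref{prop:real} with $k=1$. For large $j$, the phase $\theta$ increases by at least $2\pi$ on $[2^j,2^j+1]$. Hence $\limsup_{t\to\infty}|\nabla_1f(x(t))|\ge A/4$. If $d\ge3$ and $b>2a$, take $k=2$ instead and use~\eqref{eqn:lp}.

(ii) It suffices to treat $d=1$. For larger $d$ we add $x_2^2+\cdots+x_d^2$ to $f$, and these coordinates stay at zero.

Let $m_1,m_2:\R\to[0,1]$ be non-zero, $1$-periodic $C^\infty$ functions with disjoint supports. For a large integer $N$, choose a $C^\infty$ function $\mu$ that is positive for $t>1$ and satisfies
\[
\mu(t)=1-e^{-a(t-1)}\ \text{ on }[1,2],\qquad
\mu(t)=\frac{m_1(t)}{\sqrt N}+\frac{2+m_2(t)\sin(2\pi Nt)}N\ \text{ on }[3,\infty).
\]
This is the response to the input $g=\mu+\dot\mu/a$. We have $g=1$ on $[1,2]$. On $[3,\infty)$ the input is $1$-periodic, and
\[
g(t)=\frac{2\pi}am_2(t)\cos(2\pi Nt)+O(N^{-1/2}).
\]
For large $N$, the supremum of $g^2$ on $[3,\infty)$ is bounded above, and its mean over a period is bounded below, by positive constants independent of $N$. Consequently $c_1\le v(t)\le c_2$ for all large $t$. Here and below, the constants $c_i>0$ do not depend on $N$.

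Consider such large $t$, with $1/2\le\alpha\le2$. On the support of $m_1$ we have $w^2=O(1/N)$ and $\mu^2\ge m_1^2/N$. Since $1-b/(4a)<0$, it follows for large $N$ that $D/\alpha\le-c_3m_1^2/N$ there. Elsewhere $\mu\le3/N$ and $w=O(1)$, so $D/\alpha\le c_4/N^2$. Fix $N$ so large that $c_3\int_0^1m_1^2\,dt>c_4/N$. Then $\int_1^tD/\alpha\,ds\to-\infty$. Since $K$ is bounded and $\dot\alpha$ is integrable,~\eqref{eqn:balance} gives
\begin{align}
\int_1^tg\,\dot x\,ds=-\int_1^t\frac{\dot K+D}\alpha\,ds\longrightarrow+\infty. \label{eqn:climb}
\end{align}

The response $x(t)$ decreases strictly from $0$ to $-\infty$, and $|\dot x|$ is bounded away from zero on $[2,\infty)$. Define $f(x)=x$ for $x\ge0$, and $f(x(t))=\int_1^tg\dot x\,ds$ for $t\ge1$. Then $f'(x(t))=g(t)$. As $g=1$ on $[1,2]$, the function $f$ is $C^\infty$. Its second derivative vanishes on $[x(2),\infty)$ and equals $\dot g/\dot x$ elsewhere, so it is bounded. By~\eqref{eqn:climb}, $f$ is coercive and $f(x(t))\to+\infty$. Finally, $g$ is eventually periodic and non-zero, so it does not tend to zero.
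\end{proof}

Theorems~\ref{thm:upper},~\ref{thm:four} and~\ref{thm:fail} together give the exact form of~\cite[Theorem~2]{cc21}.

\begin{corollary}\label{cor:main}
Fix $a,b\in(0,1)$, the dimension $d$, and initial conditions with $\mu(1)=0_d$ and all $v_i(1)>0$. The solution of~\eqref{eqn:adam} satisfies $\lim_{t\to\infty}\nabla f(x(t))=0_d$ for every $f$ obeying Assumptions~\ref{as1}--\ref{as2} if and only if
\[
b<2a\quad(d\ge2),\qquad\qquad b\le4a\quad(d=1).
\]
In any dimension, it does so for every coercive $f$ obeying these assumptions if and only if $b\le4a$.
\end{corollary}

The constructions use only the properties of $\alpha$ listed after~\eqref{eqn:alpha}, so they also apply without bias correction. After rescaling the moments, the general model in the arXiv version of~\cite[Theorem~1]{cc22} includes~\eqref{eqn:adam} with another factor $\alpha$ of this kind and any $b<4a$. By Theorem~\ref{thm:fail}(i), that statement needs an additional hypothesis when $2a\le b<4a$.

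\section{Conclusion}

We determined when the continuous-time Adam model of Chakrabarti and Chopra drives the gradient to zero. Two thresholds govern the answer. The condition $b\le4a$ makes the energy decrease, and this suffices for bounded trajectories and in dimension one. For general smooth objective functions in higher dimension, the speed must be controlled as well, and the exact condition is $b<2a$. For $d\ge3$ the worst-case rate is $T^{-1/3}$ below this threshold and $(\log T)^{-1/3}$ on it, with matching dependence on $d$, $L$, $\Delta$, $a$ and $b$. The sharp rates in dimensions one and two, and the sharp joint dependence on the horizon and a positive stabilizer, are not settled here.

\end{document}
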